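\documentclass{amsart}
\usepackage{amssymb,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E_\nu}
\newcommand{\LL}{\mathcal L}
\newcommand{\HH}{\mathcal H}
\newcommand{\VV}{\mathcal V}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\WW}{\mathbf W}
\newcommand{\xx}{\mathbf x}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\sign}{sign}

\title[Mean-field Elman RNNs]{Mean-field Elman RNNs: global optimality without truncation, and from independent weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study gradient flow for infinitely wide Elman-type recurrent neural networks. The known optimality theorem requires truncated recurrent weights, deterministic inputs, a correlated initialization, convergence of all weights, and uniform decay of the velocity of the output weights. We remove the first two requirements and show that the last two need not be assumed together. A time average of the uniform decay suffices on its own. So does sufficiently fast polynomial convergence in mean square, with no Morse--Sard assumption. For centered independent weights, we show that the optimality theorem holds exactly when the system generating the inputs is invertible. For Gaussian initializations we also bound the risk with no assumption on the trajectory.
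\end{abstract}

\maketitle

\section{Introduction}

A recurrent neural network (RNN) reads a sequence by applying the same layer repeatedly, and keeps what it needs from the past in a hidden state. Its risk is a nonconvex function of the weights. Gradient descent nevertheless trains such networks well in practice, and one would like to know why.

Two infinite-width limits are available for this question. In the kernel limit, training is linear and the features do not move. In the mean-field limit the features are learned, but the dynamics stay nonlinear, and optimality is usually proved under hypotheses on their long-time behavior. The aim of this paper is to reduce these hypotheses for the architecture of Elman \cite{Elman}.

\subsection{Previous results}

The mean-field theory of shallow networks originates in \cite{CB,MMN,RVE,SS}. Chizat and Bach \cite{CB} exclude suboptimal limits by finding neurons that escape to infinity, under a Morse--Sard assumption. Wojtowytsch \cite{Woj} gives a necessary and sufficient condition for ReLU networks. Petit, Poon and Peyr\'e \cite{PPP} extend the escape argument to shallow models with vector output weights, under regular-value or nondegeneracy assumptions. For deep feedforward networks, Nguyen and Pham \cite{NP,PN} introduced neuronal embeddings and bidirectional diversity. They assume convergence of the weights, together with either a Morse--Sard condition or a uniform stationarity condition, and they show that the latter is necessary.

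RNNs have been analyzed in the kernel regime in \cite{rntk,LSS,PG,Wang}. In the mean-field regime the strongest result known to us is that of Agazzi, Lu and Mukherjee \cite{ALM}. Their theorem states that the risk tends to zero under five restrictions:
\begin{itemize}
\item[(R1)] the dynamics of the recurrent weights are truncated to a bounded interval;
\item[(R2)] the inputs form an orbit of a deterministic, uniquely ergodic map;
\item[(R3)] the initialization is diverse, in a sense that excludes i.i.d.\ weights;
\item[(R4)] the input, recurrent and output weights converge, in weighted $L^2$ norms;
\item[(R5)] the velocity of the output weights tends to zero uniformly over the neurons.
\end{itemize}
The truncation is used there to obtain well-posedness. Relaxing (R3) and finding quantitative guarantees are posed as open problems.

\subsection{Contributions}

We prove the following.
\begin{enumerate}
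\item The untruncated dynamics are well posed, and networks of width $n$ follow them at the rate $n^{-1/2+o(1)}$ (Theorem~\ref{t:convergence}).
\item For a diverse initialization and an arbitrary input law, a time average of (R5) implies optimality, without (R1), (R2) or (R4). Alternatively, (R5) can be dropped if the weights converge fast enough in $L^2$. In particular, the risk cannot approach a positive value at a rate $t^{-\beta}$ with $\beta>5$ (Theorem~\ref{t:optimality}).
\item For sigmoids with a bias and invertible input dynamics, (R3) can be dropped. If the flow is truncated as in \cite{ALM}, finite length of the trajectory is then enough (Theorem~\ref{t:iid}). For centered i.i.d.\ weights, invertibility is necessary (Proposition~\ref{p:converse}).
\item For a Gaussian initialization that handles every input law, convergence of the hidden weights in the sub-Gaussian norm is enough, with no rate and no condition on the output weights. We also give an unconditional bound on the risk (Theorem~\ref{t:gauss}).
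\end{enumerate}
The main new tool is a second-order differential inequality for the norm of the outgoing weights of a neuron (Lemma~\ref{l:escape}). It takes the place of the Morse--Sard assumption. This matters here because a recurrent neuron has infinitely many incoming and outgoing weights, so Sard's theorem does not apply.

We do not prove that the risk always tends to zero. Every statement of exact optimality below keeps one hypothesis on the trajectory.

Section~\ref{s:notation} sets up the model, Section~\ref{s:results} states the results and Section~\ref{s:conclusion} concludes. The appendices contain the proofs.

\section{Notation}\label{s:notation}

\subsection{Predictors}

A predictor is a window $\xx=(x_{-L},\dots,x_0)\in(\R^d)^{L+1}$, with $L\ge1$ fixed. We write $\nu$ for its law, $\E$ for the expectation, and $\ip{\cdot,\cdot}_\nu$, $\|\cdot\|_\nu$ for the inner product and norm of $L^2(\nu)$.

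\begin{assumption}\label{a:data}
The law $\nu$ has finite fourth moments, and the target $F^*$ belongs to $L^2(\nu)$.
\end{assumption}

We call the data \emph{deterministic} if $x_{k+1}=T(x_k)$ for a measurable map $T$ that preserves the law $\nu_0$ of $x_{-L}$. This includes the setting of \cite{ALM}. We call them \emph{invertible} if in addition $S\circ T=\mathrm{id}$ holds $\nu_0$-a.e.\ for some measurable $S$. Rotations, and more generally homeomorphisms, give invertible data.

\subsection{Loss function}

For a network $\hat F(\cdot;W)$ the residual and the risk are
\[
r=\hat F(\cdot;W)-F^*,\qquad \LL(W)=\tfrac12\|r\|_\nu^2 .
\]
For noisy labels, $F^*$ is the regression function and $\LL$ is the excess over the Bayes risk.

\subsection{RNN structure}

Neurons are labeled by a standard probability space $(\Omega,P)$. The output, input and recurrent weights, called $W_{hy},W_{xh},W_{hh}$ in \cite{ALM}, are
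\[
W=(a,u,w)\in\HH:=L^2(P)\times L^2(P;\R^d)\times L^2(P\otimes P).
\]
The norms of $\HH$ and of its factors are written $\|\cdot\|$. The kernel $w$ acts by $(wf)(\theta)=\int w(\theta,\theta')f(\theta')P(d\theta')$, with adjoint $w^*$. Given an activation $\sigma$, the network is
\begin{equation}\label{e:rnn}
s_{L+1}=0,\qquad h_k=u\cdot x_{-k}+ws_{k+1},\quad s_k=\sigma(h_k)\quad(k=L,\dots,0),\qquad \hat F=\ip{a,s_0}.
\end{equation}
The Elman network of width $n$ is the case where $P$ is uniform on $\{1,\dots,n\}$. We write $\WW$ for its weights.

Each neuron owns a row $p(\theta)=w(\theta,\cdot)$ and a column $q(\theta)=w(\cdot,\theta)$. Its \emph{outgoing} and \emph{incoming} weights are
\[
c=(a,q)\in\mathcal C:=\R\times L^2(P),\qquad v=(u,p)\in\VV:=\R^d\times L^2(P).
\]
Its state is $z=(c,v)\in\ZZ:=\mathcal C\times\VV$. The norms of these three Hilbert spaces are written $|\cdot|$, and $\rho:=|c|$.

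\subsection{Initialization and coupling procedure}

Fix $W^0\in\HH$. Draw $\theta_1,\dots,\theta_n$ independently from $P$. Independently, draw i.i.d.\ centered variables $\zeta_{ij}$ with finite, possibly zero, variance. The sample of $W\in\HH$ is the width-$n$ network
\[
\tilde W=\big(a(\theta_i),\ u(\theta_i),\ w(\theta_i,\theta_j)+\zeta_{ij}\big)_{i,j\le n},
\]
where for $i=j$ the term $w(\theta_i,\theta_j)$ is replaced by a fixed constant. The finite network starts at $\WW(0)=\tilde W^0$.

\begin{example}[I.i.d.\ weights]\label{ex:iid}
Let the three weight arrays be independent, each with i.i.d.\ entries, and let the recurrent entries have mean $m$ and finite variance. This is the case $\Omega=\R^{1+d}$, $(a^0,u^0)(\theta)=\theta$, $w^0\equiv m$. We call it \emph{centered} if $m=0$ and $\int a^0\,dP=0$.
\end{example}

\begin{example}[Gaussian weights]\label{ex:gauss}
Let $\theta=(\alpha,\xi_0,\xi_1,\xi_2,\dots)$ have independent standard Gaussian coordinates, with $\xi_0\in\R^d$. For a scale $\kappa>0$ and functions $e_j$ on $\Omega$ with $\sum_j\|e_j\|_\infty^2\le1$, put
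\[
a^0(\theta)=\alpha,\qquad u^0(\theta)=\kappa\xi_0,\qquad w^0(\theta,\theta')=\kappa\sum_{j\ge1}\xi_je_j(\theta').
\]
In the \emph{i.i.d.\ case} all $e_j$ vanish. In the \emph{full-rank case} their span is dense in $L^2(P)$.
\end{example}

\subsection{Training dynamics}

Let $G=(G_a,G_u,G_w)$ be the gradient of $\LL$ in $\HH$. We consider
\begin{equation}\label{e:flow}
\dot a=-G_a,\qquad \dot u=-G_u,\qquad \dot w=-\chi(w)G_w,\qquad W(0)=W^0 .
\end{equation}
At width $n$ this is gradient flow with the mean-field learning rates $n,n,n^2$. Unless stated otherwise, $\chi\equiv1$. The flow is \emph{truncated} if instead $\chi:\R\to[0,1]$ is Lipschitz and vanishes outside $(-R,R)$, and $|w^0|\le R$. In both cases the risk is nonincreasing, and we set $\LL_\infty=\lim_{t\to\infty}\LL(W(t))$.

\section{Optimality results}\label{s:results}

Let $\|Y\|_{\rm sg}=\inf\{b>0:\int e^{|Y|^2/b^2}dP\le2\}$ be the sub-Gaussian norm.

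\begin{assumption}\label{a:main}\leavevmode
\begin{enumerate}
\item[a)] The activation $\sigma$ is bounded and nonconstant, and $\sigma'$ is bounded and Lipschitz.
\item[b)] The functions $\sigma(u\cdot x_{-L})$, $u\in\R^d$, span a dense subspace of the square-integrable functions of $x_{-L}$.
\item[c)] The law of $z^0$ has full support in $\ZZ$.
\item[d)] $\|z^0\|_{\rm sg}<\infty$.
\end{enumerate}
\end{assumption}

These correspond to the four standing conditions of \cite{ALM}. We do not need $\sigma(0)=0$ or $\sigma'(0)\ne0$. Condition c) is the bidirectional diversity of \cite{NP}. It differs from the version in \cite{ALM} in that $R=\infty$ and the output weight is included.

\begin{remark}
Conditions c) and d) are compatible. Take $\Omega=\{1,2,\dots\}$ and $P(i)=2^{-i}$. Choose a sequence $z_i=(a_i,q_i,u_i,p_i)$ that accumulates at every point of $\ZZ$, with all entries bounded by $\sqrt i$ and with $p_i,q_i$ supported in $\{j<i\}$. Put $a^0(i)=a_i$, $u^0(i)=u_i$, $w^0(i,i)=0$, and $w^0(i,j)=p_i(j)$, $w^0(j,i)=q_i(j)$ for $j<i$. Then $|z^0(i)-z_i|^2\le2\sum_{j>i}j2^{-j}\to0$ and $|z^0(i)|^2=O(i)$.
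\end{remark}

When we drop b) and c), we use the following condition. It holds for $\tanh$ networks with a bias.

\begin{assumption}\label{a:sig}
The last coordinate of each $x_{-k}$ equals $1$. Moreover $|\sigma|\le1$, and $|\sigma(h)-\sign h|\le K/h^2$ for some $K$.
\end{assumption}

\subsection{Convergence}

\begin{theorem}\label{t:convergence}
Let Assumptions~\ref{a:data} and \ref{a:main}a),\,d) hold. Then \eqref{e:flow}, truncated or not, has a unique solution $W\in C^1([0,\infty);\HH)$. Without truncation, for all $t_1,\varepsilon>0$ there is $C$ such that for every $n\ge2$, with probability at least $1-\varepsilon$,
\[
\sup_{t\le t_1}\|\WW(t)-\tilde W(t)\|\le n^{-1/2}e^{C\sqrt{\log n}} .
\]
Moreover, $\mathbb P\big(\lim_{t\to\infty}\LL(\WW(t))>\LL_\infty+\varepsilon\big)\to0$ as $n\to\infty$.
\end{theorem}

The truncation is unnecessary because the decrease of the risk bounds the Hilbert--Schmidt norm of $w$, and this controls every product created by weight sharing. By the last assertion, the bounds below on the untruncated flow pass to wide finite networks.

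\subsection{Optimality}

Our main result is the following. Write $\Gamma(t)=\frac1t\int_0^t\|\dot a(\tau)\|_{L^\infty(P)}\,d\tau$.

\begin{theorem}\label{t:optimality}
Let Assumptions~\ref{a:data} and \ref{a:main} hold. Then $\LL_\infty=0$ under any one of these conditions:
\begin{enumerate}
\item[(i)] $\liminf_{t\to\infty}\Gamma(t)=0$;
\item[(ii)] $\int_0^\infty t^2\|\dot W(t)\|\,dt<\infty$;
\item[(iii)] $\LL(W(t))-\LL_\infty=O(t^{-\beta})$ for some $\beta>5$.
\end{enumerate}
Condition (i) is also necessary. For all $t>0$ and every finite sum $f=\sum_j\lambda_j\sigma(A_j)$, with $A_j$ affine functions of $\xx$,
\begin{equation}\label{e:certificate}
\LL(W(t))\le\frac{\|a^0\|^2}{2t}+\Gamma(t)\sum_j|\lambda_j|+\frac12\|f-F^*\|_\nu^2 .
\end{equation}
\end{theorem}

Condition (i) follows from (R5) and allows the weights to diverge. They must diverge whenever the risk tends to zero and $F^*$ is unbounded. Conditions (ii) and (iii) involve only averages over the neurons.

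The proof under (ii) has three steps. First, each neuron descends a potential that is linear in its outgoing weights. If the limiting potential were not identically zero, a set of neurons of positive mass would escape to infinity. Second, once the limiting potential vanishes, the force on a neuron is integrable in time. Diversity therefore survives at $t=\infty$, and not only at finite times. Third, a diverse network whose potential vanishes has zero risk.

\begin{remark}\label{r:sup}
For deterministic data, the proof shows that
\[
\|\dot a(t)\|_{L^\infty(P)}\ge\tfrac12(\sup\sigma-\inf\sigma)\,\|r(t)\|_{L^1(\nu)} .
\]
So for the untruncated flow, (R5) already says that the error vanishes in $L^1$. This is why it is important to have conditions of a different kind.
\end{remark}

\begin{remark}
Theorem~\ref{t:optimality} concerns the gradient flow itself. We treat the truncated flow in Theorem~\ref{t:iid}, and we make no claim of zero risk for it when the data are not invertible.
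\end{remark}

\subsection{Independent weights}

The next theorem asks for no diversity of the recurrent weights. It covers Example~\ref{ex:iid} whenever the input and output laws are sub-Gaussian with full support.

\begin{theorem}\label{t:iid}
Let Assumptions~\ref{a:data}, \ref{a:main}a),\,d) and \ref{a:sig} hold. Let $w^0$ be any bounded kernel, and let $(a^0,u^0)$ have full support in $\R^{1+d}$. Consider \eqref{e:flow}, truncated or not, and assume one of the following:
\begin{enumerate}
\item[(i)] $\liminf_{t\to\infty}t^{-1}\|a(t)-a^0\|_{L^\infty(P)}=0$;
\item[(ii)] $\int_0^\infty t\|\dot W(t)\|\,dt<\infty$;
\item[(iii)] the flow is truncated and $\int_0^\infty\|\dot W(t)\|\,dt<\infty$.
\end{enumerate}
Then $\LL_\infty\le\frac12\|F^*-\E[F^*\mid x_0]\|_\nu^2$. In particular, $\LL_\infty=0$ for invertible data.
\end{theorem}

For invertible data the present input determines the past, so no information has to cross the hidden state. For other data, the bottleneck described informally in \cite{ALM} does occur.

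\begin{proposition}\label{p:converse}
Let Assumptions~\ref{a:data} and \ref{a:main}a),\,d) hold, with centered i.i.d.\ weights. If $\E[F^*\mid x_0,x_{-1}]=0$, then $W(t)\equiv W^0$ and $\LL_\infty=\frac12\|F^*\|_\nu^2$. A nonzero bounded target of this kind exists whenever $L\ge2$ and the data are deterministic but not invertible.
\end{proposition}

A constant trajectory satisfies every convergence hypothesis. Consider therefore deterministic data with $L\ge2$, and centered i.i.d.\ weights in the setting of Theorem~\ref{t:iid}. Its conditions imply zero risk for all targets \emph{if and only if} the data are invertible.

\subsection{Gaussian weights}

In Example~\ref{ex:gauss}, put $F^\circ=F^*$ in the full-rank case and $F^\circ=\E[F^*\mid x_0]$ in the i.i.d.\ case. Let $s_k^\infty$ be the states \eqref{e:rnn} at initialization when $\kappa=1$ and $\sigma$ is replaced by $\sign$. For $\psi\in L^\infty(P)$ let $f_\psi=\ip{\psi,s_0^\infty}$.

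\begin{theorem}\label{t:gauss}
Let Assumptions~\ref{a:data}, \ref{a:main}a) and \ref{a:sig} hold, and initialize as in either case of Example~\ref{ex:gauss}.
\begin{enumerate}
\item[(i)] For any $\kappa>0$, if the incoming weights $v(t)$ converge in $\|\cdot\|_{\rm sg}$, then $\LL_\infty\le\frac12\|F^*-F^\circ\|_\nu^2$.
\item[(ii)] With no assumption on the trajectory, for all $t>0$ and $\psi\in L^\infty(P)$,
\[
\LL(W(t))\le\frac{1+\|\psi\|_\infty^2}{t}+\frac12\bigg[\|f_\psi-F^*\|_\nu+3(12+K)\|\psi\|_\infty\Big(\frac{1+\sqrt t\,\|F^*\|_\nu}{\kappa}\Big)^{2/3}\bigg]^2 .
\]
Moreover $\inf_\psi\|f_\psi-F^\circ\|_\nu=0$. Hence $\limsup_{\kappa\to\infty}\LL_\infty\le\frac12\|F^*-F^\circ\|_\nu^2$.
\end{enumerate}
\end{theorem}

If $F^*=f_\psi$, part (ii) gives risk $O(\kappa^{-4/5})$ for all $t\ge\kappa^{4/5}$, and the constant depends on $L$, $d$ and $\nu$ only through $\|\psi\|_\infty$. This bound is useful for large $\kappa$. It relies on a small relative motion of the hidden weights, as in lazy training \cite{COB}. Part (i) has no such restriction.

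\section{Conclusions}\label{s:conclusion}

Neither truncation nor determinism of the inputs is needed for the mean-field theory of Elman RNNs. The two convergence hypotheses of \cite{ALM} can be replaced by a single one, which may be taken to concern the risk alone. For deterministic inputs, invertibility decides whether centered independent weights suffice.

We do not know whether convergence in $\HH$, with no rate, implies optimality under Assumption~\ref{a:main}, and we do not claim that the exponents in Theorem~\ref{t:optimality} are sharp. It would also be of interest to find which targets with longer memory can be learned from independent weights.

\appendix

\section{Computation of mean-field ODEs}

Put $X=1+\sum_k|x_{-k}|$, so that $\E X^4<\infty$. The constant $C$ may change from line to line. It may depend on $\sigma$, $L$, $\nu$, $F^*$, $\chi$, $W^0$ and on a bound for the $\HH$-norms of the weights considered. It never depends on $\xx$, $\theta$ or $n$.

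Define the backward signals by $b_0=a$, $\delta_k=\sigma'(h_k)b_k$ and $b_{k+1}=w^*\delta_k$. Differentiating \eqref{e:rnn} along lines, with dominated convergence, gives the G\^ateaux gradient
\begin{equation}\label{e:grad}
G_a=\E[rs_0],\qquad G_u=\sum_{k=0}^L\E[r\delta_kx_{-k}],\qquad G_w(\theta,\theta')=\sum_{k=0}^{L-1}\E[r\delta_k(\theta)s_{k+1}(\theta')].
\end{equation}
By induction $\|b_k\|+\|\delta_k\|\le C$. Since $b_{k+1}(\theta)=\ip{q(\theta),\delta_k}$, we also have $|b_k(\theta)|+|\delta_k(\theta)|\le C\rho(\theta)$. Therefore
\begin{equation}\label{e:speed}
|G_a(\theta)|+\|G_w(\cdot,\theta)\|\le C,\qquad |G_u(\theta)|+|G_w(\theta,\theta')|\le C\rho(\theta).
\end{equation}
Along \eqref{e:flow} this gives $|\dot c|\le C$ and $|\dot v|\le C\rho$.

\begin{lemma}\label{l:stab}
Let $W,W'$ lie in a bounded subset of $\HH$. Put $D=\|W-W'\|$ and $\Lambda_B=\|\rho\mathbf 1_{\rho>B}\|$, where $\rho$ belongs to $W$ and $B\ge1$. Then
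\begin{align}
\|h_k-h_k'\|+|r-r'|&\le CXD,\label{e:forward}\\
\|\delta_k-\delta_k'\|&\le CD+C\sum_{j}\big\|\rho\min(1,|h_j-h_j'|)\big\|\le C(BXD+\Lambda_B),\label{e:backward}\\
\|G(W)-G(W')\|&\le C(BD+\Lambda_B).\label{e:osgood}
\end{align}
The last bound also holds with $\chi(w)G_w$ in place of $G_w$.
\end{lemma}

\begin{proof}
The first bound follows by downward induction from
\begin{align*}
h_k-h_k'&=(u-u')\cdot x_{-k}+(w-w')s_{k+1}+w'(s_{k+1}-s_{k+1}'),\\
r-r'&=\ip{a-a',s_0}+\ip{a',s_0-s_0'}.
\end{align*}
The second follows by upward induction from $|b_k|\le C\rho$ and
\begin{align*}
\delta_k-\delta_k'&=(\sigma'(h_k)-\sigma'(h_k'))b_k+\sigma'(h_k')(b_k-b_k'),\\
b_{k+1}-b_{k+1}'&=(w-w')^*\delta_k+w'^*(\delta_k-\delta_k').
\end{align*}
Insert both in \eqref{e:grad} and use $\E[(1+|r|)X^2]\le C$ to get \eqref{e:osgood}. The truncation adds a term bounded by $C\rho(\theta)\min(1,|w-w'|)$, whose norm is at most $C(BD+\Lambda_B)$.
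\end{proof}

Since $\Lambda_B\to0$ as $B\to\infty$, the map $G$ is continuous and $\LL$ is $C^1$. As $0\le\chi\le1$, every solution of \eqref{e:flow} satisfies
\begin{equation}\label{e:energy}
\frac{d}{dt}\LL(W(t))\le-\|\dot W(t)\|^2,\qquad \|W(t)-W^0\|\le\sqrt{t\LL(W^0)}.
\end{equation}

We next write the equation of a single neuron. Let $\phi_k=(x_{-k},s_{k+1})\in\VV$. In $\mathcal C$, let $\pi_0=(1,0)$ and $\pi_k=(0,\delta_{k-1})$ for $k\ge1$. Then $h_k(\theta)=\ip{v(\theta),\phi_k}$ and $b_k(\theta)=\ip{c(\theta),\pi_k}$. For an arbitrary point $z=(c,v)\in\ZZ$ define
\begin{equation}\label{e:g}
g(v)=\sum_{k=0}^L\E\big[r\,\sigma(\ip{v,\phi_k})\,\pi_k\big],\qquad V(z)=\ip{c,g(v)}.
\end{equation}
We write $g=(g^0,g^1)$, so that $g^0(v)=\E[r\sigma(\ip{v,\phi_0})]$. The derivative of $g$ is
\[
J(v)=\sum_{k=0}^L\E\big[r\,\sigma'(\ip{v,\phi_k})\,\pi_k\otimes\phi_k\big].
\]
Since $|\pi_k|\le C$ and $|\phi_k|\le CX$, both $g$ and $J$ are bounded by $C$ and $C$-Lipschitz on $\VV$. By Lemma~\ref{l:stab} they depend continuously on $W$ at each $v$. A subscript $t$ means evaluation at $W(t)$.

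Compare \eqref{e:g} with \eqref{e:grad}. By Fubini's theorem, a solution of the untruncated flow has a version in which almost every neuron solves
\begin{equation}\label{e:neuron}
\dot z=-\nabla V_t(z),\qquad\text{that is,}\qquad \dot c=-g_t(v),\quad \dot v=-J_t(v)^*c .
\end{equation}
In the truncated flow, $\dot p$ and $\dot q$ are multiplied pointwise by $\chi(p)$ and $\chi(q)$. There $|w(t)|\le R$ for all $t$, because $\dot w=0$ wherever $|w|\ge R$.

\section{Existence and uniqueness of solutions to ODEs}

As in \cite{NP}, we balance a Lipschitz constant of order $B$ against a Gaussian tail.

The gradient is bounded on bounded sets. Hence the piecewise linear Euler approximations of \eqref{e:flow} stay in the ball of radius $\|W^0\|+1$ for a time that depends only on a bound for $\|W^0\|$. By \eqref{e:speed} they satisfy $\rho\le\rho^0+C$, so $\Lambda_B\le Ce^{-B^2/C}$. By \eqref{e:osgood}, the distance $D(t)$ between two approximations with steps at most $\eta$ satisfies
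\[
D(t)\le C\int_0^t\big(B(D(\tau)+\eta)+e^{-B^2/C}\big)d\tau,\qquad\text{so}\qquad D(t)\le Ce^{CB}\big(\eta+e^{-B^2/C}\big).
\]
Let $\eta\to0$ and then $B\to\infty$. The approximations are uniformly Cauchy, and their limit solves \eqref{e:flow} because the vector field is continuous.

Any solution satisfies $\rho\le\rho^0+C$ on compact time intervals. The same estimate with $\eta=0$ therefore gives uniqueness. Since $\rho$ remains sub-Gaussian, the construction can be restarted. By \eqref{e:energy} the norm of $W$ is bounded on bounded time intervals, so the solution is global. \qed

\section{Proof of convergence}

We complete the proof of Theorem~\ref{t:convergence}. Constants may now depend on $t_1$, $\varepsilon$ and the law of $\zeta_{ij}$. By \eqref{e:speed}, on $[0,t_1]$ we have $|z(t,\theta)|\le C(1+|z^0(\theta)|)$ and $\rho(t,\theta_i)\le\tilde\rho_i:=\rho^0(\theta_i)+C$.

The variables $\|\WW(0)\|$, $\|\tilde\rho\|$ and $\int_0^{t_1}\|\partial_t\tilde W\|dt$ have bounded expectations. By Markov's inequality and \eqref{e:energy}, there is an event of probability at least $1-\varepsilon/2$ on which $\|\WW(t)\|$, $\|\tilde W(t)\|$ and $\|\tilde\rho\|$ are at most $C$ for all $t\le t_1$.

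Let $\tilde h_k,\tilde s_k,\tilde b_k,\tilde\delta_k$ be the mean-field quantities evaluated at $\theta_1,\dots,\theta_n$. They satisfy the recursions of the network $\tilde W$ up to the defect
\[
E(t,\xx)=|\hat F(\xx;W)-\ip{\tilde a,\tilde s_0}|+\sum_{k<L}\Big(\|\tilde h_k-\tilde u\cdot x_{-k}-\tilde w\tilde s_{k+1}\|+\|\tilde b_{k+1}-\tilde w^*\tilde\delta_k\|\Big).
\]
The first term is the error of an average of i.i.d.\ variables. In the other terms, fix a coordinate $i$ and condition on $\theta_i$. The summands with $j\ne i$ are
\[
(w(\theta_i,\theta_j)+\zeta_{ij})s_{k+1}(\theta_j)\qquad\text{and}\qquad(w(\theta_j,\theta_i)+\zeta_{ji})\delta_k(\theta_j).
\]
They are i.i.d.\ in $j$, with means $(ws_{k+1})(\theta_i)$ and $b_{k+1}(\theta_i)$. Their unconditional second moments, like those of the diagonal summands, are at most $C\int(1+|z|)^4dP\le C$. Thus $\mathbb E\,E(t,\xx)^2\le C/n$, and $\mathcal E(t):=\|XE(t,\cdot)\|_\nu$ satisfies $\mathbb E\,\mathcal E(t)\le Cn^{-1/2}$.

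Put $D=\|\WW-\tilde W\|$ and $\tilde\Lambda_B=\|\tilde\rho\mathbf 1_{\tilde\rho>B}\|$. Use the four identities in the proof of Lemma~\ref{l:stab}, with the sampled quantities unprimed and those of $\WW$ primed. Each identity gains an error of norm at most $E$. On the event above, \eqref{e:forward} and the last bound in \eqref{e:backward} thus hold with $XD+E$ in place of $XD$ and $\tilde\Lambda_B$ in place of $\Lambda_B$. Consequently
\[
\|\partial_t\WW-\partial_t\tilde W\|\le C\big(B(D+\mathcal E)+\tilde\Lambda_B+n^{-1/2}\big).
\]
The last term accounts for the $n$ diagonal entries of $\tilde w$, which do not move.

Choose $B=C_1\sqrt{\log n}\ge1$ so that $\mathbb E\tilde\Lambda_B\le Cn^{-1/2}$. With probability at least $1-\varepsilon/2$ we have $\tilde\Lambda_B+\int_0^{t_1}\mathcal E\le Cn^{-1/2}$. Since $D(0)=0$, Gr\"onwall's inequality gives the stated rate.

The forward estimate also gives $|\LL(\WW(t))-\LL(W(t))|\le C(D+\mathcal E(t))$ on the first event. So the risks converge in probability at each fixed $t$. Choose $t$ with $\LL(W(t))<\LL_\infty+\varepsilon/2$ and use that $\LL(\WW(\cdot))$ is nonincreasing. \qed

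\section{Global optimality}

Let $\mathcal F_k\subset L^2(\nu)$ be the subspace of functions of $(x_{-L},\dots,x_{-k})$.

\subsection{Expressivity}

We use Hornik's theorem \cite{Hornik}: if $\sigma$ is bounded and nonconstant and $\mu$ is a finite measure on $\R^m$, then the functions $\sigma(A)$, with $A$ affine, span a dense subspace of $L^2(\mu)$. The layerwise induction below follows \cite{NP,ALM}.

\begin{lemma}\label{l:span}
Let Assumption~\ref{a:main}a),\,b) hold, and let $W\in\HH$ be such that $v$ has full support in $\VV$. Then every function $u\cdot x_0+H$, with $u\in\R^d$ and $H\in\mathcal F_1$, lies in the $L^2(\nu)$-closure of $\{\ip{v,\phi_0}:v\in\VV\}$. In particular, for every affine function $A$ of $\xx$,
\begin{equation}\label{e:test}
|\ip{r,\sigma(A)}_\nu|\le\sup_{v\in\VV}|g^0(v)|=\|G_a\|_{L^\infty(P)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal R_k\subset\mathcal F_k$ be the closure of the linear space $\{\ip{p,s_k}:p\in L^2(P)\}$. The map $v\mapsto\sigma(\ip{v,\phi_k})$ is Lipschitz from $\VV$ to $L^2(\nu)$. Taking for $p$ the normalized indicator of $\{\theta:|v(\theta)-v|<\varepsilon\}$ shows that $\sigma(\ip{v,\phi_k})\in\mathcal R_k$ for every $v\in\VV$.

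By b), $\mathcal R_L=\mathcal F_L$. Suppose $\mathcal R_{k+1}=\mathcal F_{k+1}$. Then the closure of $\{\ip{v,\phi_k}\}$ contains $u\cdot x_{-k}+\mathcal F_{k+1}$ for all $u$. It thus contains all affine functions of $(x_{-L},\dots,x_{-k})$, and Hornik's theorem gives $\mathcal R_k=\mathcal F_k$. The step $k=0$ proves the first claim and the inequality in \eqref{e:test}. The equality holds because $G_a(\theta)=g^0(v(\theta))$ and $g^0$ is continuous.
\end{proof}

For deterministic data $\mathcal F_1=L^2(\nu)$. Test with a function $H$ that takes one value on $\{r>0\}$ and another elsewhere, then exchange the two values and subtract. Together with Lemma~\ref{l:support} below, this proves Remark~\ref{r:sup}.

\begin{lemma}\label{l:sign}
Let $Y$ be a random vector in $\R^m$ whose last coordinate is $1$. Let $O\subset\R^m$ contain all but countably many points of each line parallel to the last axis. Then the functions $\sign(\omega\cdot Y)$, $\omega\in O$, span a dense subspace of the square-integrable functions of $Y$. The set $\{\omega:\omega\cdot Y\ne0\text{ a.s.}\}$ is such a set $O$.
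\end{lemma}

\begin{proof}
The last claim holds because a real random variable has at most countably many atoms. Let $f(Y)$ be orthogonal to all these signs, and fix any $\omega\in\R^m$. Then $\mathbb E[f\sign(\omega\cdot Y+b)]=0$ for all but countably many $b$. Letting $b\to\infty$ gives $\mathbb Ef=0$. Hence $\mathbb E[f\mathbf 1_{\omega\cdot Y>-b}]=0$ for a dense set of $b$, and so $\mathbb E[fe^{i\omega\cdot Y}]=0$. Uniqueness of the Fourier transform gives $f=0$.
\end{proof}

\subsection{Preservation of expressivity during training}

The next lemma is the time-reversal argument of \cite{NP}.

\begin{lemma}\label{l:support}
Under Assumption~\ref{a:main}, the law of $z(t)$ has full support in $\ZZ$ for every finite $t$.
\end{lemma}

\begin{proof}
Regard $g_t$ as given. On compact time intervals the vector field in \eqref{e:neuron} is continuous, Lipschitz in $z$ on bounded sets, and bounded by $C(1+|c|)$. The equation can thus be solved forward and backward from any point of $\ZZ$, and its flow is a homeomorphism. A homeomorphism preserves full support.
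\end{proof}

\subsection{A comparison inequality}

The case $\psi=0$ of the following lemma is a form of the second-moment argument of \cite{Woj}. The case $f=0$ is the usual comparison from convex optimization.

\begin{lemma}\label{l:compare}
Along \eqref{e:flow}, truncated or not, for all $\psi\in L^2(P)$, $f\in L^2(\nu)$ and $t>0$,
\[
\LL(W(t))\le\frac{\|a^0-\psi\|^2}{2t}+\frac1t\int_0^t\Big(\frac12\big\|\ip{\psi,s_0(\tau)}+f-F^*\big\|_\nu^2-\ip{r(\tau),f}_\nu\Big)d\tau .
\]
\end{lemma}

\begin{proof}
By \eqref{e:grad},
\[
\frac{d}{dt}\frac12\|a-\psi\|^2=-\ip{r,\hat F-\ip{\psi,s_0}}_\nu=-\|r\|_\nu^2+\ip{r,\ip{\psi,s_0}+f-F^*}_\nu-\ip{r,f}_\nu .
\]
Bound the middle term by $\frac12\|r\|_\nu^2+\frac12\|\ip{\psi,s_0}+f-F^*\|_\nu^2$. Integrate, and use that the risk is nonincreasing.
\end{proof}

\subsection{Escape of neurons}

Put $\ell(t)=\|\dot W(t)\|+e^{-t}$.

\begin{lemma}\label{l:time}
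Let Assumption~\ref{a:main}a),\,d) hold and let $\sup_t\|W(t)\|<\infty$. For $1\le t\le t'$ and $v=(u,p)\in\VV$,
\begin{equation}\label{e:time}
|g_{t'}(v)-g_t(v)|+\|J_{t'}(v)-J_t(v)\|_{\rm op}\le C\int_t^{t'}(\tau+\|p\|)\,\ell(\tau)\,d\tau .
\end{equation}
If the flow is truncated, then for every $z\in\ZZ$ with $|p|,|q|\le R$ pointwise,
\begin{equation}\label{e:timeR}
|V_{t'}(z)-V_t(z)|\le C(1+|a|)\|W(t')-W(t)\| .
\end{equation}
\end{lemma}

\begin{proof}
Write $\Delta$ for increments between $t$ and $t'$, and $D=\|\Delta W\|$. For \eqref{e:time} we may assume $t'\le t+1$. By \eqref{e:speed}, on $[t,t']$ we have $\|\dot W\|\le C$ and
\[
\rho+|\dot z|\le C(|z^0|+t),\qquad |z|\le Ct^2(1+|z^0|).
\]
Since $\Delta h_j(\theta)=\ip{\Delta v(\theta),\phi_j(t')}+\ip{p(t,\theta),\Delta s_{j+1}}$, it follows from \eqref{e:forward} that
\[
|\Delta h_j(\theta)|\le CXt^2(1+|z^0(\theta)|)(t'-t).
\]
Use this bound on $\{|z^0|>t\}$, and \eqref{e:forward} on the complement. By d),
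\[
\|\rho\,\Delta h_j\|\le CX\Big(tD+(t'-t)\,t^3\big\|(1+|z^0|)^2\mathbf 1_{|z^0|>t}\big\|\Big)\le CXt\int_t^{t'}\ell .
\]
By \eqref{e:backward}, the same bound holds for $|\Delta\pi_k|$. For the fixed point $v$ in the statement we also have $|\Delta r|+|\Delta\phi_k|\le CXD$ and $|\ip{v,\Delta\phi_k}|\le C\|p\|XD$. Insert these in the formulas for $g$ and $J$, and use $\E[(1+|r|)X^2]\le C$. This proves \eqref{e:time}.

In the truncated case, the backward identities in the proof of Lemma~\ref{l:stab} give
\[
\|\Delta\delta_k\|_{L^1}\le C\|b_k\|\|\Delta h_k\|+C\|\Delta b_k\|_{L^1},\qquad \|\Delta b_{k+1}\|_{L^1}\le CD+R\|\Delta\delta_k\|_{L^1}.
\]
Hence $|\ip{q,\Delta\delta_k}|\le R\|\Delta\delta_k\|_{L^1}\le CXD$, and \eqref{e:timeR} follows from \eqref{e:g}.
\end{proof}

The idea of contradicting convergence with escaping neurons is due to \cite{CB}. There, and in \cite{PPP}, the neurons are trapped in a fixed region built from the limiting potential. We instead follow the current potential along each trajectory, and so need no information on level sets.

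\begin{lemma}\label{l:escape}
Let Assumption~\ref{a:main}a),\,d) hold, and let $N,\eta>0$.
\begin{enumerate}
\item[(a)] Suppose $\chi\equiv1$ and $\int_0^\infty t\|\dot W\|dt<\infty$. For all large $t_1$, the neurons that satisfy
\begin{equation}\label{e:escape}
0<\rho\le Nt_1,\qquad \|p\|\le Nt_1,\qquad V_{t_1}(z)\le-\eta\rho
\end{equation}
at time $t_1$ form a null set.
\item[(b)] Suppose the flow is truncated and $\int_0^\infty\|\dot W\|dt<\infty$. There is $a_1$ such that, for all large $t_1$, the neurons that satisfy $a\ge a_1$ and $g^0_{t_1}(v)\le-\eta$ at time $t_1$ form a null set.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases $W$ is bounded, and $\int\!\int_0^\infty|\dot z|\,dt\,dP\le\sqrt2\int_0^\infty\|\dot W\|dt<\infty$. So almost every neuron has a bounded trajectory. It is enough to show that the neurons described have unbounded ones.

(a) While $\rho>0$, put $\gamma=-V_t(z(t))/\rho$. By \eqref{e:neuron}, $\gamma=\dot\rho$, so $|\gamma|\le|\dot c|$. By \eqref{e:time}, the function $t\mapsto V_t(z(t))$ is locally Lipschitz, and almost everywhere
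\[
\frac{d}{dt}V_t(z(t))\le-|\dot c|^2-|\dot v|^2+C\rho\,(t+\|p\|)\,\ell .
\]
Therefore
\begin{equation}\label{e:second}
\ddot\rho=\dot\gamma=\frac1\rho\Big(-\frac{d}{dt}V_t(z(t))-\gamma^2\Big)\ge\frac{|\dot v|^2}{\rho}-C(t+\|p\|)\,\ell .
\end{equation}
The first term on the right compensates for the growth of $p$ in the second. To see this, let $Q(t)=\int_{t_1}^t|\dot v|^2/\rho$. Since $\rho(t)\le(N+C)t$, the Cauchy--Schwarz inequality gives
\[
\|p(t)\|\le Nt_1+\Big(Q(t)\int_{t_1}^t\rho\Big)^{1/2}\le C_N\,t\,(1+Q(t)),
\]
with $C_N$ independent of $t_1$. Integrate \eqref{e:second} and use that $Q$ is nondecreasing:
\[
\gamma(t)\ge\eta+Q(t)-C_N'\,(1+Q(t))\int_{t_1}^\infty\tau\ell(\tau)\,d\tau .
\]
For large $t_1$ we have $C_N'\int_{t_1}^\infty\tau\ell\le\min(1,\eta/2)$. Then $\dot\rho\ge\eta/2$ as long as $\rho>0$, hence for all $t\ge t_1$.

(b) Here $V_t(z)=ag_t^0(v)+\ip{q,g_t^1(v)}$, and the second term is bounded in absolute value by a constant $C_1$. Let $a_1=\max(1,4C_1/\eta)$ and $\gamma=-(V_t(z(t))+C_1)/a$. Then $\gamma(t_1)\ge\eta/2$, and $\gamma\le-g_t^0(v)=\dot a$ while $a>0$.

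As $\chi\ge0$, we have $\ip{\nabla V_t(z),\dot z}\le-\dot a^2$. As long as $\gamma\ge0$ we have $a\ge1$, and \eqref{e:timeR} gives
\[
\dot\gamma\ge\frac{\dot a(\dot a-\gamma)}{a}-C\|\dot W\|\ge-C\|\dot W\| .
\]
If $C\int_{t_1}^\infty\|\dot W\|\le\eta/4$, then $\dot a\ge\gamma\ge\eta/4$ for all $t\ge t_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:optimality}}

By Lemmas~\ref{l:span} and \ref{l:support}, $|\ip{r(t),f}_\nu|\le\|\dot a(t)\|_{L^\infty}\sum_j|\lambda_j|$ at every time. Lemma~\ref{l:compare} with $\psi=0$ gives \eqref{e:certificate}. Under (i) it follows that $\LL_\infty\le\frac12\|f-F^*\|_\nu^2$, and such functions $f$ are dense by Hornik's theorem. Conversely $\|\dot a\|_{L^\infty}\le\|\sigma\|_\infty\sqrt{2\LL}$, so (i) is necessary.

Condition (iii) implies (ii). Indeed, by \eqref{e:energy},
\[
\int_t^{2t}\tau^2\|\dot W\|\,d\tau\le4t^{5/2}\big(\LL(W(t))-\LL_\infty\big)^{1/2}=O\big(t^{(5-\beta)/2}\big),
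\]
which is summable over $t=2^j$.

Now assume (ii). Then $W(t)$ converges in $\HH$ to some $\bar W$, and $z(t,\theta)\to\bar z(\theta)$ for almost every $\theta$. Bars denote quantities evaluated at $\bar W$. We have $g_t\to\bar g$ and $J_t\to\bar J$ pointwise.

\emph{Step 1: $\bar g\equiv0$.} Suppose $|\bar g(v_*)|=2\eta>0$, and put $c_*=-\bar g(v_*)/(2\eta)$. For large $t_1$, the point $(c_*,v_*)$ satisfies \eqref{e:escape} with $N=1$ and with strict inequalities. So does a neighborhood of it. By Lemma~\ref{l:support} this neighborhood has positive mass at time $t_1$, contradicting Lemma~\ref{l:escape}(a).

\emph{Step 2: $\bar z$ has full support.} By Step 1, $\bar J\equiv0$ as well. Letting $t'\to\infty$ in \eqref{e:time} gives, for $t\ge1$,
\[
|\nabla V_t(z)|\le C(1+|z|)^2I(t),\qquad I(t):=\int_t^\infty\tau\ell(\tau)\,d\tau .
\]
By (ii), $\int_1^\infty I\le\int_1^\infty\tau^2\ell<\infty$. Fix $z_*\in\ZZ$ and $\varepsilon\in(0,1)$, and choose $t_1$ with $C(3+|z_*|)^2\int_{t_1}^\infty I<\varepsilon$. A neuron within $\varepsilon$ of $z_*$ at time $t_1$ then never leaves the ball of radius $2\varepsilon$ around $z_*$. Such neurons have positive mass by Lemma~\ref{l:support}. Hence $P(|\bar z-z_*|\le2\varepsilon)>0$.

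\emph{Step 3: conclusion.} By Step 2, Lemma~\ref{l:span} applies to $\bar W$. By Step 1 and \eqref{e:test}, $\bar r$ is orthogonal to every $\sigma(A)$ with $A$ affine. So $\bar r=0$, and $\LL_\infty=\LL(\bar W)=0$. \qed

\subsection{Proofs of Theorem~\ref{t:iid} and Proposition~\ref{p:converse}}

Let $O$ be the set of $\omega\in\R^d$ such that $\omega\cdot x_{-k}\ne0$ a.s.\ for all $k$, and put $\varphi_\omega=\sign(\omega\cdot x_0)$. By Lemma~\ref{l:sign}, the $\varphi_\omega$ with $\omega\in O$ span a dense subspace of the square-integrable functions of $x_0$.

Fix $\omega\in O$, $a_*\in\R$ and $t_1>0$. The set
\[
S_\lambda=\{\theta:|a^0-a_*|\le1,\ |u^0-\lambda\omega|\le1\}
\]
has positive mass for every $\lambda$. On this set, \eqref{e:speed} gives $|h_k(t)-\lambda\omega\cdot x_{-k}|\le CX$ for $t\le t_1$, where $C$ depends on $a_*$ and $t_1$ but not on $\lambda$. Also $\sigma'(h)\to0$ as $|h|\to\infty$, because $\sigma'$ is Lipschitz and $\sigma$ has limits. By dominated convergence, as $\lambda\to\infty$,
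\begin{equation}\label{e:probe}
\|s_0(t,\theta)-\varphi_\omega\|_\nu\to0,\qquad \|\dot p(t,\theta)\|\le C\sum_k\|\sigma'(h_k(t,\theta))\|_\nu\to0,
\end{equation}
uniformly in $t\le t_1$ and $\theta\in S_\lambda$.

Assume (i). Since $a(t_1,\theta)-a^0(\theta)=-\int_0^{t_1}\ip{r,s_0(\theta)}_\nu dt$, \eqref{e:probe} gives
\[
\Big|\int_0^{t_1}\ip{r,\varphi_\omega}_\nu\,dt\Big|\le\|a(t_1)-a^0\|_{L^\infty(P)} .
\]
Lemma~\ref{l:compare} with $\psi=0$ yields $\LL_\infty\le\frac12\|f-F^*\|_\nu^2$ for every $f$ in the span of the $\varphi_\omega$. The claim follows by density.

Assume (ii) or (iii). For the truncated flow (ii) implies (iii), so we are in one of the two cases of Lemma~\ref{l:escape}. The weights converge, and $r(t)\to\bar r$ in $L^2(\nu)$. Suppose $\ip{\bar r,\varphi_\omega}_\nu\ne0$ for some $\omega\in O$. After changing the sign of $\omega$ if necessary, write this number as $-3\eta<0$.

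Choose $C_0\ge1+\|w^0\|_\infty$ with $|g_t|\le C_0$ for all $t$. Take $a_*=Mt_1$, with $M>2C_0$ and $t_1\ge1$. If $t_1$ is large, and then $\lambda$ is large, \eqref{e:probe} shows that at time $t_1$ the neurons in $S_\lambda$ satisfy
\[
g^0_{t_1}(v)\le-2\eta,\qquad |a-Mt_1|\le2C_0t_1,\qquad \|q\|\le2C_0t_1,\qquad \|p\|\le C_0 .
\]
For the truncated flow this contradicts Lemma~\ref{l:escape}(b). For the untruncated flow it gives
\[
0<\rho\le(M+4C_0)t_1,\qquad V_{t_1}(z)\le-2\eta(M-2C_0)t_1+2C_0^2t_1 .
\]
If $M$ was chosen large in terms of $\eta$ and $C_0$, then \eqref{e:escape} holds with $N=M+4C_0$. This contradicts Lemma~\ref{l:escape}(a).

Thus $\E[\bar r\mid x_0]=0$. Lemma~\ref{l:compare} with $\psi=0$ and $f=\E[F^*\mid x_0]$ gives the claim. For invertible data $x_{-k}=S^k(x_0)$ a.s., so $f=F^*$. \qed

\begin{proof}[Proof of Proposition~\ref{p:converse}]
At $W^0$ we have $s_k=\sigma(u^0\cdot x_{-k})$, and $\delta_k=0$ for $k\ge1$. Since $a^0$ is centered and independent of $u^0$, we have $r=-F^*$. Each remaining term in \eqref{e:grad} is the expectation of $F^*$ times a function of $(x_0,x_{-1})$, and so vanishes. By uniqueness, $W(t)\equiv W^0$.

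If deterministic data are not invertible, some bounded function $f(x_{-2})$ is not a.s.\ a function of $x_{-1}=T(x_{-2})$. Take $F^*=f(x_{-2})-\E[f(x_{-2})\mid x_{-1}]$, and recall that $x_0=T(x_{-1})$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:gauss}}

We have $\|q^0(\theta)\|^2=\kappa^2\sum_je_j(\theta)^2\le\kappa^2$, and $v^0$ is a Gaussian vector in $\VV$. So Assumption~\ref{a:main}d) holds.

\emph{Proof of (i).} Let $\mathcal U_k$ be the set of $f\in L^2(\nu)$ such that
\[
\inf_{\psi\in L^2(P)}\ \sup_{t\ge0}\|\ip{\psi,s_k(t)}-f\|_\nu=0 .
\]
It is a closed subspace. Since $|s_k|\le1$, the infimum may be taken over any dense set of $\psi$. We prove the following claim.
\begin{quote}
Let $A=\omega\cdot x_{-k}+A'$ satisfy $A\ne0$ a.s. Assume $A'=0$ or, in the full-rank case, $A'\in\mathcal U_{k+1}$. Then $\sign A\in\mathcal U_k$.
\end{quote}

Fix $\eta>0$. Choose $\psi=\sum_{j\le m}\psi_je_j$ with $\sup_t\|\ip{\psi,s_{k+1}(t)}-A'\|_\nu\le\eta$, taking $\psi=0$ if $A'=0$. Put $v_*=(\omega,\psi)$. Let $S_\lambda$ be the set of labels with
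\[
|\alpha|\le1,\qquad |\xi_0-\lambda\omega/\kappa|\le1,\qquad |\xi_j-\lambda\psi_j/\kappa|\le1\ \ (1\le j\le m),\qquad \Big\|\sum_{j>m}\xi_je_j\Big\|\le2 .
\]
These events are independent, and the last has probability at least $3/4$. So there is $C_*$ such that, for $\lambda\ge1$, we have $P(S_\lambda)\ge e^{-C_*\lambda^2}$ and $|v^0-\lambda v_*|\le C_*$ on $S_\lambda$.

By convergence in $\|\cdot\|_{\rm sg}$, there is $t_1$ such that
\[
P\big(|v(t)-v(t_1)|>\eta\lambda\big)\le2e^{-2C_*\lambda^2}\qquad\text{for all }t\ge t_1,\ \lambda\ge1 .
\]
On $S_\lambda$ we have $\rho^0\le1+\kappa$. By \eqref{e:speed}, $\sup_{t\le t_1}|v(t)-v^0|$ is therefore bounded on $S_\lambda$, independently of $\lambda$. It follows that for large $\lambda$, at each time $t\ge0$, all but a fraction $\eta$ of $S_\lambda$ satisfies $|v(t)/\lambda-v_*|\le2\eta$.

For these neurons $\|h_k/\lambda-A\|_\nu\le C_\nu\eta$, where $C_\nu=1+2\|X\|_\nu$. Outside the set where $|A|\le2\sqrt\eta$ or $|h_k/\lambda-A|>\sqrt\eta$, the preactivation $h_k$ has the sign of $A$ and $|h_k|\ge\lambda\sqrt\eta$. Hence
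\[
\|s_k(t,\theta)-\sign A\|_\nu^2\le4\nu(|A|\le2\sqrt\eta)+4C_\nu^2\eta+\frac{K^2}{\lambda^4\eta^2}.
\]
Test $s_k(t)$ against $\mathbf 1_{S_\lambda}/P(S_\lambda)$, and let $\lambda\to\infty$ and then $\eta\to0$. This proves the claim.

Apply the claim to linear functions $A$, together with Lemma~\ref{l:sign}. In the full-rank case, downward induction gives $\mathcal U_k\supset\mathcal F_k$ for all $k$. In the i.i.d.\ case, $\mathcal U_0$ contains all square-integrable functions of $x_0$. In both cases $F^\circ\in\mathcal U_0$, and Lemma~\ref{l:compare} with $f=0$ gives (i).

\emph{Proof of (ii).} For a constant trajectory, the proof of the claim uses no regularity of the activation. It thus applies to the states $s_k^\infty$, and gives $\inf_\psi\|f_\psi-F^\circ\|_\nu=0$.

Next let $W\in\HH$, $D=\|W-W^0\|$ and $\varepsilon=((1+D)/\kappa)^{2/3}$. We show that for every $\xx$,
\begin{equation}\label{e:signs}
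\|s_0-s_0^\infty\|_{L^1(P)}\le3(12+K)\varepsilon .
\end{equation}
Write $h_k=\kappa Y_k+\ip{v-v^0,\phi_k}$, where
\[
Y_k=\xi_0\cdot x_{-k}+\sum_{j\ge1}\xi_j\ip{e_j,s_{k+1}}.
\]
Under $P$, the variable $Y_k$ is centered Gaussian with standard deviation at least $|x_{-k}|\ge1$. Also $\|\ip{v-v^0,\phi_k}\|\le2D|x_{-k}|$. Hence
\[
P\big(|Y_k|\le2\varepsilon|x_{-k}|\big)\le2\varepsilon,\qquad P\big(|\ip{v-v^0,\phi_k}|>\kappa\varepsilon|x_{-k}|\big)\le\frac{4D^2}{\kappa^2\varepsilon^2}\le4\varepsilon .
\]
Outside these two events, $|s_k-\sign Y_k|\le K/(\kappa\varepsilon)^2\le K\varepsilon$. So $\|s_k-\sign Y_k\|_{L^1}\le(12+K)\varepsilon$.

We have $s_k^\infty=\sign Y_k^\infty$, where $Y_k^\infty$ is defined like $Y_k$ with $s_{k+1}^\infty$ in place of $s_{k+1}$. By rotation invariance, the signs of $Y_k$ and $Y_k^\infty$ differ with probability $1/\pi$ times the angle between their coefficient vectors. The segment joining these vectors stays at distance at least $1$ from the origin. The angle is therefore at most their distance, which is at most $\|s_{k+1}-s_{k+1}^\infty\|_{L^1}$ because $\sum_j\|e_j\|_\infty^2\le1$. Thus
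\[
\|s_k-s_k^\infty\|_{L^1}\le(12+K)\varepsilon+\frac2\pi\|s_{k+1}-s_{k+1}^\infty\|_{L^1}.
\]
Since $(1-2/\pi)^{-1}<3$, this proves \eqref{e:signs}.

Finally, $\alpha$ is centered and independent of $v^0$, so $\hat F(\cdot;W^0)=0$. By \eqref{e:energy}, $\|W(\tau)-W^0\|\le\sqrt t\,\|F^*\|_\nu$ for $\tau\le t$. Inserting \eqref{e:signs} in Lemma~\ref{l:compare} with $f=0$ gives the stated bound. The last assertion follows by taking $t=\kappa^{4/5}$, letting $\kappa\to\infty$, and then letting $f_\psi\to F^\circ$. \qed

\end{document}
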